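# A Short Convergence Proof for Zeroth-Order Model Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) model parallelism trains a network split across devices by sending compressed activations forward and one scalar back. Li et al. (2026) state that their method, `SparQ`, converges at rate $\mathcal O(\sqrt{d/T})$ on non-convex objectives. We prove this theorem with one Cauchy–Schwarz inequality and one telescoping sum. The resulting bound is stronger: it holds for every step size, has no compression term, and has a variance term smaller by a factor of $d$. The proof takes their unbiasedness assumption to concern the ZO gradient that the algorithm computes. This reading matters: if the assumption is applied to the uncompressed ZO gradient or to the first-order sample gradient, we show that the theorem is false. For the first-order reading we give a short proof of a corrected bound, which has an error floor.

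## 1 Introduction

Model parallelism places consecutive layers of a network on different devices. `SparQ` (Li et al., 2026) combines it with ZO optimization and activation compression to save memory and communication. Theorem 1 of that paper asserts that the compression leaves the $\mathcal O(\sqrt{d/T})$ rate of ZO stochastic gradient descent (SGD) intact.

The published argument, the only one we know of, has two drawbacks. (1) **Many Auxiliary Objects:** it uses Gaussian smoothings of two losses, three smoothing estimates, a virtual uncompressed estimator and a compression lemma. (2) **A Remaining Gap:** its last display contains a compression term that does not decay with $T$, and this term is absent from the theorem. We therefore ask:

> *Q: Is there a short and complete proof of the stated rate, and which hypothesis is responsible for it?*

Our contributions are the following.

- **Short Proof.** We prove the theorem in a stronger form and without any of these auxiliary objects (Theorem 1). The whole proof is in Appendices A.1 and A.2.
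- **Counterexamples.** The rate comes from the assumption that the algorithm's ZO gradient is unbiased. Under two other natural readings of that assumption, the rate fails (Proposition 1).
- **Corrected Bound.** For the first-order reading we prove a bound with an error floor, valid for every admissible compressor. Under a condition that Li et al. use implicitly, it improves every term of the inequality that their appendix reaches (Theorem 2).

## 2 Formulations and Preliminaries

### 2.1 Model Parallelism Formulation

The parameter $x=(x^{(1)},x^{(2)})\in\mathbb R^d$ is divided between two nodes, so $d\ge2$. On a sample $\xi$, the first node computes the activation $a=S_1(\xi;x^{(1)})$. The second applies the remaining layers $S_2$ and the criterion $F$. Write $H(a,y)=F(S_2(a;y))$ and let $\mathbb C$ be the compressor. The exact and compressed losses are

$$f(\xi;x)=H(a,x^{(2)}),\qquad \hat f(\xi;x)=H(\mathbb C(a),x^{(2)}).$$

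The objective $f(x)$ has a minimizer $x^\star$, and $D=f(x_0)-f(x^\star)$.

### 2.2 Zeroth-Order Optimization Formulation

At step $t$, draw $\xi_t$ and $u_t\sim\mathcal N(0,I_d)$, independently of each other and of the past. With step size $\eta>0$ and radius $\mu>0$, `SparQ` sets

$$\hat g_t=\frac{\hat f(\xi_t;x_t+\mu u_t)-\hat f(\xi_t;x_t)}{\mu},\qquad \hat G_t=\hat g_tu_t,\qquad x_{t+1}=x_t-\eta\hat G_t.$$

Let $g_t$ and $G_t$ be the same expressions with $f$ in place of $\hat f$. Let $\mathbb E_t$ denote expectation given the past. The quantity to be bounded is

$$A_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 .$$

### 2.3 Key Observations

**(1) Only Two Moments Matter.** The descent argument needs only the mean and second moment of $\hat G_t$. When the hypotheses control these, there is no need to analyze the finite difference or the compressor.

**(2) Variance Controls the Second Moment.** Whatever the compressor does, $\hat G_t$ lies on a uniformly random line. The squared mean of such a vector is at most a $1/d$ fraction of its second moment. This removes the usual step-size restriction.

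## 3 Theoretical Analysis

We keep the five assumptions of Li et al. and their numbering.

**Assumption 1 (Unbiased Loss)** $\mathbb E f(\xi;x)=f(x)$.

**Assumption 2 (Unbiased ZO Gradient, Bounded Variance)** *The ZO gradient $\hat\nabla f$ at step $t$ satisfies $\mathbb E_t\hat\nabla f=\nabla f(x_t)$ and $\mathbb E_t\|\hat\nabla f-\nabla f(x_t)\|^2\le\sigma^2$.*

**Assumption 3 (Smoothness)** *The maps $\nabla f(\xi;\cdot)$, $\nabla S_1(\xi;\cdot)$ and $\nabla H$ are Lipschitz with constants $L$, $L_1$ and $L_2$. Also $\|\nabla S_1\|\le C_{S_1}$ and $\|\nabla H\|\le C_{S_2}$.*

**Assumption 4 (Bounded Activations)** $\|S_1(\xi;x^{(1)})\|\le L_{S_1}$.

**Assumption 5 (Compressor)** $\|a-\mathbb C(a)\|\le\kappa\|a\|$, *with* $\kappa\in[0,1)$.

Li et al. state the $L_2$ condition for the parameter and apply it to the activation, so we impose the conditions on $H$ in both arguments. Theorem 1 does not use them.

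Put $B=(1+C_{S_1}^2)L_2^2\kappa^2L_{S_1}^2$. Their theorem claims that, for $\eta=c/\sqrt{Td}$ and $\mu\le1/((d+6)\sqrt T)$,

$$A_T=\mathcal O\big((D+\sigma^2+B)\sqrt{d/T}\big).\tag{1}$$

As in their proof, "$\eta=\mathcal O(1/\sqrt{Td})$" means this exact order, and the constant in (1) may depend on $c$ and $L$.

They call $\hat\nabla f$ the zeroth-order gradient but give no formula for it. The algorithm computes just one ZO gradient, $\hat G_t$, so we take $\hat\nabla f=\hat G_t$. The alternatives are treated afterwards.

**Lemma 1 (Vectors on a Random Line)** *Let $u\sim\mathcal N(0,I_d)$ with $d\ge2$. Let $Z$ be $u$ times a random scalar, which may depend on $u$. If $\mathbb EZ=v$ and $\mathbb E\|Z-v\|^2\le\sigma^2$, then*

$$d\|v\|^2\le\mathbb E\|Z\|^2\le2\sigma^2 .$$

**Theorem 1 (Non-Convex Convergence of `SparQ`)** *Under Assumptions 1–5 with $\hat\nabla f=\hat G_t$, for all $T\ge1$ and $\eta,\mu>0$,*

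$$A_T\le\frac{D}{\eta T}+L\eta\sigma^2 .\tag{2}$$

*In particular, $\eta=c/\sqrt{Td}$ gives $A_T\le\big(D/c+cL\sigma^2/d\big)\sqrt{d/T}$, which implies (1).*

**Remark 1** The proof uses only Assumption 2, the smoothness of $f$, and the fact that $\hat G_t$ is a multiple of $u_t$. It therefore covers any number of nodes, and central differences, without change.

**Remark 2** Assumption 2 is strong, since it says that smoothing and compression together create no bias. It can hold with a lossy compressor: take scalar $x^{(1)}$, $S_1=\sin x^{(1)}$, $H(a,y)=a$ and $\mathbb C(a)=e^{\mu^2/2}a$ with $\mu\le1$. We do not claim that practical quantizers satisfy it.

One could instead apply Assumption 2 to the uncompressed estimator $G_t$. One could also apply it to the sample gradient, as the term $(d+4)\sigma^2$ in the appendix of Li et al. suggests. In both cases (1) is false.

**Proposition 1 (Failure under the Other Readings)** *For all $d\ge2$, $\kappa\in(0,1)$ and $\mu\in(0,1]$, there are instances satisfying Assumptions 1, 3, 4 and 5, with $D,L,L_1,L_2,C_{S_1},C_{S_2},L_{S_1}\le4$, such that:*

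*(a) Assumption 2 holds for $\hat\nabla f=G_t$ with $\sigma^2=d$, and for $\hat\nabla f=\nabla f(\xi_t;x_t)$ with $\sigma=0$;*

*(b) $A_T\ge\kappa^2/64$ for every $\eta$ and $T$.*

**Remark 3** For $\hat\nabla f=G_t$, Lemma 1 alone gives $A_T\le2\sigma^2/d$. This proves (1) whenever $T\le d^3$. That range is sharp in order, since in Proposition 1 the right side of (1) tends to zero as $T/d^3\to\infty$.

It remains to see what is true for the sample gradient. Let $J=\operatorname{diag}(\nabla S_1,I)$, where $\nabla S_1$ is the Jacobian, so that $\nabla f(\xi;x)=J^\top\nabla H(a,x^{(2)})$. In their Lemma 4 and Eq. (35), Li et al. treat the compressed loss as smooth and differentiate through $\mathbb C$ as if it were the identity. We record this as a condition:

$$\nabla\hat f(\xi;\cdot)\text{ exists and is $L$-Lipschitz,}\qquad \nabla\hat f(\xi;x)=J^\top\nabla H(\mathbb C(a),x^{(2)}).\tag{3}$$

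It holds when $\kappa=0$, but it does not follow from Assumptions 1–5.

**Theorem 2 (Corrected Bound under the First-Order Reading)** *Suppose Assumptions 1–5 hold with $\hat\nabla f=\nabla f(\xi_t;x_t)$, and $L\eta(d+4)\le1/4$. Then*

$$A_T\le\frac{4D}{\eta T}+4L\eta(d+4)\sigma^2+\frac32\mu^2L^2d(d+2)+6\beta^2,\tag{4}$$

*where $\beta=2C_{S_2}\kappa L_{S_1}/\mu$. If (3) holds, one may take $\beta^2=B$ instead.*

**Remark 4** The last explicit inequality of Li et al., their Eq. (42), requires $L\eta(d+4)\le1/32$. Its right side is at least

$$\frac{8D}{\eta T}+16L\eta(d+4)\sigma^2+7\mu^2L^2(d+3)^3+12B .$$

Under (3), the bound (4) improves each term. With their parameters it becomes $\mathcal O\big((D+\sigma^2)\sqrt{d/T}+1/T+B\big)$. Instance I in Appendix A.3 satisfies (3), so the floor cannot be removed. Instance II has $B=0$, so without (3) even their Eq. (42) fails for large $T$.

## 4 Related Work

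**Non-Convex SGD.** The telescoping argument is classical. For $\eta\le1/L$, the bound (2) is, up to constants, Theorem 2.1 of Ghadimi & Lan (2013) applied to $\hat G_t$. Our simplification consists in seeing that this first-order argument applies directly, and in removing its step-size restriction through Lemma 1. Ajalloeian & Stich (2020) analyze biased SGD and show that bias creates a floor. Theorem 2 follows their pattern of bounding bias and second moment separately.

**Zeroth-Order Optimization.** The smoothing estimates used by Li et al. come from Nesterov & Spokoiny (2017) and Ghadimi & Lan (2013). For Theorem 2 we instead write a finite difference as a directional derivative plus a remainder, a standard device (Duchi et al., 2015; Ma & Huang, 2025; Peng et al., 2026). Errors in function values are known to enter with a factor $1/\mu$ (Berahas et al., 2022). For exact directional derivatives, the first inequality of Lemma 1 appears in Theorem 2.2 of Ma & Huang (2025). Lemma 1 allows an arbitrary scalar, which accommodates compression.

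**Activation Compression.** Wang et al. (2022) and Kong et al. (2026) show that perturbed activations can prevent first-order methods from converging. Shu & Zhu (2026) analyze rounding of ZO query points. Le (2026) measures how often quantization makes a finite difference vanish, which is the mechanism behind our counterexamples. The estimate $\|w-p\|^2\le B$ in Appendix A.4 is the compression lemma of Li et al., which we reprove there.

## 5 Conclusion

When Assumption 2 refers to the gradient that `SparQ` computes, the stated rate follows in a few lines and needs no compression term. When it refers to the uncompressed or the first-order gradient, lossy compression can halt the algorithm at a non-stationary point. The rate then survives for $T\le d^3$ in the first case, and up to an error floor in the second.

# Appendix

## A Proof

### A.1 Proof of Lemma 1

Let $m=\mathbb E\|Z\|^2$, so that $m\le\|v\|^2+\sigma^2$. The direction $\theta=u/\|u\|$ is uniform on the sphere, so $\mathbb E\langle v,\theta\rangle^2=\|v\|^2/d$. Since $Z$ is parallel to $\theta$, Cauchy–Schwarz gives

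$$\|v\|^2=\mathbb E\langle v,Z\rangle\le\mathbb E\big[|\langle v,\theta\rangle|\,\|Z\|\big]\le\|v\|\sqrt{m/d}.$$

Hence $\|v\|^2\le m/d$. Then $m\le m/2+\sigma^2$, that is, $m\le2\sigma^2$. ∎

### A.2 Proof of Theorem 1

Any function $h$ with $L$-Lipschitz gradient satisfies Taylor's inequality

$$|h(x+z)-h(x)-\langle\nabla h(x),z\rangle|\le\tfrac L2\|z\|^2 .\tag{5}$$

This applies to each $f(\xi;\cdot)$ and, by averaging, to $f$. Take $h=f$, $x=x_t$ and $z=-\eta\hat G_t$. Sum over $t$, use $f(x_T)\ge f(x^\star)$, and take expectations. Provided the $\hat G_t$ are square-integrable, we obtain

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\langle\nabla f(x_t),\hat G_t\rangle\le\frac D{\eta T}+\frac{L\eta}{2T}\sum_{t=0}^{T-1}\mathbb E\|\hat G_t\|^2 .\tag{6}$$

Lemma 1, applied conditionally on the past, gives $\mathbb E\|\hat G_t\|^2\le2\sigma^2$. By Assumption 2, the left side of (6) equals $A_T$. This proves (2). ∎

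### A.3 Proof of Proposition 1

Put $q=e^{-\mu^2/2}$ and $b=1/(1+q+q^2+q^3)$. Since $q>0.6$, we have $b<1/2$. The periodic function

$$\phi(s)=\sin s-\tfrac b2\sin2s$$

satisfies $|\phi|\le5/4$, $|\phi'|\le3/2$ and $|\phi''|\le2$. Because $b(1-q^4)=1-q$, a standard normal $z$ gives

$$\mathbb E\phi'(\mu z)=q-bq^4=1-b=\phi'(0)>\tfrac12 .\tag{7}$$

Use scalar activations. Let $\mathbb C(a)=1$ if $|a-1|\le\kappa/2$, and $\mathbb C(a)=a$ otherwise. Assumption 5 holds because $a\ge1/2$ on the rounded interval. With $\varepsilon=\kappa/3$, $x_0=0$ and no dependence on $\xi$, define:

- **Instance I:** $S_1\equiv1+\varepsilon$ and $H(a,y)=\sin(a-1)\,\phi(y_1)$.
- **Instance II:** $S_1=1+\varepsilon\phi(x^{(1)}_1)$ and $H(a,y)=a$.

The bounds on $\phi,\phi',\phi''$ make all the listed constants at most 4. In both instances, $f(x)$ is a constant plus $\gamma\phi(\langle e,x\rangle)$, for a coordinate vector $e$ and some $\gamma\in\{\sin\varepsilon,\varepsilon\}\subset[\kappa/4,1/3]$.

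Every activation is rounded to 1, so $\hat f$ is constant and $x_t=0$ for all $t$. Thus $\|\nabla f(x_t)\|=\gamma\phi'(0)\ge\kappa/8$, which proves (b).

The sample gradient is exact, so it satisfies Assumption 2 with $\sigma=0$. For $G_t$, Gaussian integration by parts and (7) give

$$\mathbb E_tG_t=\gamma\,\mathbb E\phi'(\mu z)\,e=\nabla f(0).$$

Also $|g_t|\le|\langle e,u_t\rangle|/2$, so $\mathbb E_t\|G_t\|^2\le(d+2)/4\le d$. This proves (a). ∎

Instance I satisfies (3), because both sides of the identity vanish. Instance II has $L_2=0$ and hence $B=0$. For the first-order reading one may take $b=0$, which makes both instances independent of $\mu$.

### A.4 Proof of Theorem 2

For a homogeneous polynomial $P$ of degree $k$, Gaussian integration by parts gives

$$\mathbb E\big[P(u)\|u\|^2\big]=\mathbb E\operatorname{div}\big(P(u)u\big)=(d+k)\,\mathbb EP(u).\tag{8}$$

Fix $t$. Write $u=u_t$, $v=\nabla f(x_t)$, $p=\nabla f(\xi_t;x_t)$ and $\hat g_t=\langle p,u\rangle+r$. In each case of the theorem,

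$$|r|\le\delta+\tfrac12L\mu\|u\|^2\quad\text{with}\quad\mathbb E_t\delta^2\le\beta^2,$$

for the following choice of $\delta$.

- In general, $|\hat f(\xi;x)-f(\xi;x)|\le C_{S_2}\kappa L_{S_1}$, so $|\hat g_t-g_t|\le\beta$. Apply (5) to $f(\xi_t;\cdot)$ and take $\delta=\beta$.
- Under (3), apply (5) to $\hat f(\xi_t;\cdot)$ and take $\delta=|\langle w-p,u\rangle|$, where $w=\nabla\hat f(\xi_t;x_t)$. The vector $w-p$ is independent of $u$, and $\|w-p\|^2\le\|J\|^2L_2^2\|\mathbb C(a)-a\|^2\le B$ in the operator norm of $J$.

So $r^2\le2\delta^2+\frac12L^2\mu^2\|u\|^4$. Given $\xi_t$, each term on the right is a nonnegative homogeneous polynomial in $u$ of degree at most 4. Put $R=2\beta^2+\frac12L^2\mu^2d(d+2)$. By (8), $\mathbb E_tr^2\le R$ and $\mathbb E_t[r^2\|u\|^2]\le(d+4)R$.

Now use $\mathbb E_tp=v$, $\mathbb E_t\|p\|^2\le\|v\|^2+\sigma^2$ and $2r\langle v,u\rangle\ge-r^2-\langle v,u\rangle^2$:

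$$\mathbb E_t\langle v,\hat G_t\rangle=\|v\|^2+\mathbb E_t\big[r\langle v,u\rangle\big]\ge\tfrac12\big(\|v\|^2-R\big),$$

$$\mathbb E_t\|\hat G_t\|^2\le2\,\mathbb E_t\big[(\langle p,u\rangle^2+r^2)\|u\|^2\big]\le2(d+4)\big(\|v\|^2+\sigma^2+R\big).$$

The second bound gives square-integrability by induction on $t$. Substituting both into (6),

$$\tfrac12(A_T-R)\le\frac D{\eta T}+L\eta(d+4)\,(A_T+\sigma^2+R).$$

Since $L\eta(d+4)\le1/4$, this yields $A_T\le4D/(\eta T)+4L\eta(d+4)\sigma^2+3R$, which is (4). ∎
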